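# A direct proof of the validity of empirical likelihood for Hadamard differentiable functionals

Claude

*Autonomous unpublished manuscript*

We give a short proof of the first-order validity of empirical likelihood for Hadamard differentiable functionals over a Donsker class with square-integrable envelope. It uses the inequality $\log x\le x-1$, one explicit family of weights and Brouwer's theorem. Two of the three assertions in the main theorem of Bertail (2006) are false as stated, so we give counterexamples and prove corrected versions. The image of the likelihood ball has asymptotically exact coverage if the functional is continuous in the weights; its convex hull needs no such assumption. The Bartlett correction of the linearized ratio has error $O(n^{-2})$ under eight moments and Cramér's condition for polynomials of degree at most 17 in the gradient. Cramér's condition on the gradient alone is not sufficient.

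*Keywords:* Bartlett correction; Cramér condition; Donsker class; empirical likelihood; Hadamard differentiability

## 1. Introduction

Owen (1990) showed that Wilks's theorem holds for the empirical likelihood of a mean. Bertail (2006, Theorem 2.1) stated an extension to Hadamard differentiable functionals $T$ with values in $\mathbb R^q$. It makes three assertions:

- **(A)** The linearized likelihood ratio statistic is asymptotically $\chi^2_q$.
- **(B)** The image under $T$ of a likelihood ball has asymptotically exact coverage.
- **(C)** If the gradient has $8+\varepsilon$ moments and satisfies Cramér's condition, a Bartlett correction reduces the coverage error to $O(n^{-2})$.

The theorem cannot be proved as printed, because (B) and (C) are false under its hypotheses. We prove (A) under weaker hypotheses, (B) with continuity of $T$ in the weights added, and (C) with a stronger Cramér condition. Examples show that neither addition can simply be dropped.

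The simplification comes from treating (A), (B) and the case of estimated nuisance parameters as one question: does a small perturbation of a linear map have a zero on the likelihood ball? Lemma 2.1 answers it without Lagrange multipliers, a convex hull lemma or local asymptotic normality. No entropy or martingale argument is needed afterwards.

The closest work is that of Duchi, Glynn and Namkoong (2021), who treat real-valued Hadamard differentiable functionals. From them we take the idea of working with the weights and bounding these in Euclidean norm. They also observed that closeness of two random sets does not suffice for (B). Namkoong (2026) uses the same linear weights as we do, for real functions of a finite-dimensional mean. Hjort, McKeague and Van Keilegom (2009) and Peng and Schick (2013) treat estimated constraints through the multiplier. The use of Brouwer's theorem to produce a root goes back at least to Aitchison and Silvey (1958).

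The Bartlett correction and its constant are due to DiCiccio, Hall and Romano (1991), whose argument expands a signed root and uses the Edgeworth theory of Bhattacharya and Ghosh (1978). Our proof uses neither. It is longer than Bertail's appeal to parametric theory, but that appeal cannot be valid, by Example 2.

Section 2 contains the main results and the whole first-order proof. Section 3 treats nuisance parameters and Section 4 gives the counterexamples. The two higher-order proofs are in Section 5.

## 2. Hadamard differentiable functionals

### 2.1. The likelihood ball

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measure $P_n$. Write $Qf=\int f\,dQ$ and $\Gamma(c)=\Pr(\chi^2_q\le c)$. Probabilities are outer probabilities where necessary. For $c>0$, put
$$W_n(c)=\Big\{w\in(0,\infty)^n:\ \sum w_i=n,\ -2\sum\log w_i\le c\Big\},\qquad Q_w=\frac1n\sum w_i\delta_{X_i}.$$
The set $W_n(c)$ is compact and convex. Given i.i.d. vectors $Y_i\in\mathbb R^q$ with mean zero and identity covariance, define
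$$A_n(w)=n^{-1/2}\sum w_iY_i,\qquad L_n(h)=\sum\log(1+n^{-1/2}h'Y_i).$$

**Lemma 2.1.** *Let $\Phi_n:W_n(c)\to\mathbb R^q$ be random maps with $\sup_w|\Phi_n(w)-A_n(w)|=o_P(1)$. Then*
$$\Pr\{0\in\operatorname{conv}\Phi_n(W_n(c))\}\to\Gamma(c).$$
*If $\Phi_n$ is continuous with probability tending to one, the same holds without the convex hull.*

**Proof.** Let $Z_n=\sqrt n\,\bar Y$. We have $|Z_n|^2\to\chi^2_q$ in law, $n^{-1}\sum Y_iY_i'\to I$ and $\max|Y_i|=o_P(\sqrt n)$. We use the bound $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$.

Apply $\log x\le x-1$ to $x=w_i(1+n^{-1/2}h'Y_i)$ and sum. Whenever $\sum w_i=n$ and the logarithms are defined,
$$\sum\log w_i+L_n(h)\le h'A_n(w).\tag{1}$$
If $0\in\operatorname{conv}\Phi_n(W_n(c))$, then by convexity some $w\in W_n(c)$ has $|A_n(w)|\le\sup|\Phi_n-A_n|$. Take $h=Z_n$ in (1). Since $L_n(Z_n)=|Z_n|^2/2+o_P(1)$, we get $|Z_n|^2\le c+o_P(1)$. This gives the upper bound in both statements.

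Conversely, let $w_i(h)=1+n^{-1/2}h'(Y_i-\bar Y)$. These weights sum to $n$, and uniformly for $|h|\le\sqrt c$,
$$-2\sum\log w_i(h)=|h|^2+o_P(1),\qquad A_n(w(h))=Z_n+h+o_P(1).$$
Fix $\varepsilon>0$ and suppose $|Z_n|\le\sqrt c-2\varepsilon$. Outside an event of vanishing probability, every $h$ in the ball $B=\{h:|h+Z_n|\le\varepsilon\}$ satisfies
$$w(h)\in W_n(c),\qquad|\Phi_n(w(h))-Z_n-h|<\varepsilon .$$
Thus $h\mapsto h-\Phi_n(w(h))$ maps $B$ into itself. If $\Phi_n$ is continuous, Brouwer's theorem gives a fixed point, hence a zero of $\Phi_n$.

Without continuity, $e'\Phi_n(w(\varepsilon e-Z_n))>0$ for every unit vector $e$. So no hyperplane separates $0$ from the image, and $0$ lies in its convex hull. Letting $\varepsilon\to0$ gives the lower bounds. □

### 2.2. First-order validity

Let $\mathcal F$ be a Donsker class with a square-integrable envelope. We use two standard facts.

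1. $\mathcal F$ is totally bounded in $L^2(P)$, and $\sqrt n(P_n-P)$ is bounded in probability and asymptotically $L^2(P)$-equicontinuous on $\mathcal F$ (van der Vaart and Wellner 1996, Sections 1.5 and 2.1).
2. $\sup_{f,g\in\mathcal F}|(P_n-P)(f-g)^2|\to0$ in probability. Indeed, a continuous function of Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope (van der Vaart and Wellner 2000).

**Lemma 2.2.** *The processes $H_w=\sqrt n(Q_w-P)$ satisfy $\sup_{w\in W_n(c)}\|H_w\|_{\mathcal F}=O_P(1)$ and, for every $\varepsilon>0$,*
$$\lim_{\delta\to0}\limsup_n\Pr\Big\{\sup_{w\in W_n(c)}\ \sup_{\|f-g\|_{2,P}<\delta}|H_wf-H_wg|>\varepsilon\Big\}=0 .$$

**Proof.** As in Bertail (2006), $\log w_i\le2(\sqrt{w_i}-1)$ gives $\sum(\sqrt{w_i}-1)^2\le c/2$. Since $w_i-1=2(\sqrt{w_i}-1)+(\sqrt{w_i}-1)^2$, the vector $(w_i-1)$ has norm at most $C=\sqrt{2c}+c/2$. By Cauchy–Schwarz,
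$$|H_wf|\le|\sqrt n(P_n-P)f|+C(P_nf^2)^{1/2}.$$
Apply this to $f$ and to $f-g$, and use the envelope and the two facts. □

Let $\mathcal P\subset\ell^\infty(\mathcal F)$ be a convex set of signed measures containing $P$ and the Dirac masses. Let $T:\mathcal P\to\mathbb R^q$ and $\theta=T(P)$. Denote by $B(\mathcal F,P)$ the bounded, $L^2(P)$-uniformly continuous functions on $\mathcal F$.

**Definition 2.1.** $T$ is *Hadamard differentiable at $P$ tangentially to $B(\mathcal F,P)$, with gradient $\psi$*, if there is a continuous linear map $dT_P$, on a subspace containing $B(\mathcal F,P)$ and $\mathcal P-P$, such that:

- $t_k^{-1}\{T(P+t_kh_k)-\theta\}\to dT_Ph$ whenever $t_k\downarrow0$, $h_k\to h\in B(\mathcal F,P)$ and $P+t_kh_k\in\mathcal P$;
- $dT_P(Q-P)=Q\psi$ for $Q\in\mathcal P$, so that $P\psi=0$.

The linearized statistic and the confidence region are
$$\Lambda_n=\inf\Big\{-2\sum\log w_i:\ w_i>0,\ \sum w_i=n,\ Q_w\psi=0\Big\},\qquad\mathcal R_n(c)=\{T(Q_w):w\in W_n(c)\},$$
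with $\inf\emptyset=\infty$.

**Theorem 2.1.** *Let $\mathcal F$ be Donsker with a square-integrable envelope. Let $T$ satisfy Definition 2.1, with $\Sigma=P\psi\psi'$ finite and nonsingular. Then, for every $c>0$:*

*(i) $\Pr(\Lambda_n\le c)\to\Gamma(c)$;*

*(ii) $\Pr\{\theta\in\operatorname{conv}\mathcal R_n(c)\}\to\Gamma(c)$;*

*(iii) $\Pr\{\theta\in\mathcal R_n(c)\}\to\Gamma(c)$, provided that $w\mapsto T(Q_w)$ is continuous on $W_n(c)$ with probability tending to one.*

**Proof.** Put $Y_i=\Sigma^{-1/2}\psi(X_i)$. By compactness, $\Lambda_n\le c$ exactly when $A_n$ has a zero in $W_n(c)$. So (i) is Lemma 2.1 with $\Phi_n=A_n$. Parts (ii) and (iii) are Lemma 2.1 with $\Phi_n(w)=\sqrt n\,\Sigma^{-1/2}\{T(Q_w)-\theta\}$, once we show that
$$\sup_{w\in W_n(c)}\big|\sqrt n\{T(Q_w)-\theta\}-dT_PH_w\big|=o_P(1).\tag{2}$$

Fix $\varepsilon>0$. For constants $C$ and $\delta_k>0$, let $K_m$ be the set of $h\in\ell^\infty(\mathcal F)$ such that $\|h\|_{\mathcal F}\le C$ and, for each $k\le m$, $|h(f)-h(g)|\le1/k$ whenever $\|f-g\|_{2,P}<\delta_k$. By Lemma 2.2 we can choose the constants so that, for every $m$,
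$$\limsup_n\Pr\{H_w\notin K_m\text{ for some }w\in W_n(c)\}\le\varepsilon.$$

Since $\mathcal F$ is totally bounded, the Arzelà–Ascoli argument shows that any sequence $h_m\in K_m$ has a subsequence converging in $\ell^\infty(\mathcal F)$ to an element of $B(\mathcal F,P)$. Hence there is an $m$ such that
$$|\sqrt n\{T(Q)-\theta\}-dT_Ph|\le\varepsilon\quad\text{whenever } n\ge m,\ Q\in\mathcal P,\ h=\sqrt n(Q-P)\in K_m .$$
Otherwise a sequence of exceptions would contradict Definition 2.1. This proves (2). □

**Remark 2.1.** Bertail's domination, Suslin and uniform entropy assumptions are not used. By Lemma 2.2, the proviso in (iii) holds whenever $T$ is continuous near $P$.

### 2.3. Bartlett correction

Bertail rescales $\Lambda_n$ by its expectation. This expectation is infinite, because with positive probability all the $Y_i$ have a positive first coordinate. We therefore use the usual Bartlett factor $1+b/n$, where, for independent copies $Y,\tilde Y$ of $\Sigma^{-1/2}\psi(X_1)$,
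$$qb=\tfrac12E|Y|^4-\tfrac13E(Y'\tilde Y)^3 .$$

**Theorem 2.2.** *Assume that $E|Y|^8<\infty$ and that*
$$\limsup_{\|\pi\|\to\infty}|Ee^{i\pi(Y)}|<1,\tag{3}$$
*where $\pi$ ranges over real polynomials of degree at most 17 without constant term, normed by their coefficients. Then, for every $c>0$,*
$$\Pr\{\Lambda_n\le c(1+b/n)\}=\Gamma(c)+O(n^{-2}).$$

When $\psi$ depends on $P$ only through $\theta$, the left side is the coverage of the corrected region in (C). By van der Corput's lemma (Stein 1993, Chapter VIII), condition (3) holds if the law of $Y$ has a nonzero absolutely continuous part. We do not claim that (3) is the weakest possible condition.

## 3. Semiparametric models

Lemma 2.1 also gives Theorem 3.1 of Bertail (2006). Let the estimating function $\psi_G$ depend on a nuisance parameter $G$ in a metric space. At the true $G$, let $P\psi_G=0$ and let $P\psi_G\psi_G'$ be nonsingular. Put $\hat\psi=\psi_{\hat G_n}$ and assume the following.

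- **H₁** $\hat G_n\to G$ in probability.
- **H₂** $\int\hat\psi(x)\,P(dx)=o_P(n^{-1/2})$, the estimator being held fixed in the integral.
- **H₃** For each $x$, the map $G'\mapsto\psi_{G'}(x)$ is continuous at $G$.
- **H₄** The coordinates of $\hat\psi$ lie almost surely in a fixed Donsker class with a square-integrable envelope.

**Theorem 3.1.** *Under these assumptions, the statistic $\Lambda_n$ computed with $\hat\psi$ converges in law to $\chi^2_q$.*

**Proof.** Adjoin the coordinates of $\psi_G$ to the class. Dominated convergence gives $\|\hat\psi-\psi_G\|_{2,P}=o_P(1)$. By Lemma 2.2 and H₂,
$$\sqrt n\,Q_w\hat\psi-\sqrt n\,Q_w\psi_G=H_w(\hat\psi-\psi_G)+\sqrt n\,P\hat\psi=o_P(1)$$
uniformly on $W_n(c)$. After standardization, Lemma 2.1 applies to $w\mapsto\sqrt n\,Q_w\hat\psi$. □

The symmetry of $\hat G_n$ in the observations, which Bertail assumes, is not needed.

## 4. Counterexamples

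**Example 1** *(Assertion (B) needs continuity).* Let $P$ be uniform on $[0,1]$, let $\mathcal F$ consist of the indicators of the intervals $[0,t]$, and let $\psi=1_{[0,1/2]}-1/2$. On probability measures, define
$$T(Q)=Q\psi+\|Q-P\|_{\mathcal F}^2\,1\{Q\psi=0\}.$$
This functional is Fréchet differentiable at $P$ with gradient $\psi$, and all of Bertail's hypotheses for (B) hold. But $T(Q)=T(P)=0$ only if $Q=P$. So $\mathcal R_n(c)$ never contains $\theta$.

**Example 2** *(Assertion (C) needs more than Cramér's condition).* Bertail's Cramér condition is printed with the bound $\infty$ in place of $1$. Correcting this and the infinite expectation does not rescue (C), even for the mean of a bounded variable.

**Proposition 4.1.** *There is a law on $[0,1]$, with characteristic function tending to zero at infinity, for which the following holds. Let $\Lambda_n$ be the statistic for the mean. For every deterministic sequence $m_n>0$, there is a $c>0$ such that $\Pr(\Lambda_n\le cm_n)-\Gamma(c)$ is not $O(n^{-2})$.*

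Bentkus, Götze and van Zwet (1997) found a related failure for general symmetric statistics. Our law is a product construction in the manner of Kaufman (1981).

## 5. Technical details

### 5.1. Proof of Theorem 2.2

We expand smooth functions of the statistic and then remove the smoothing, a classical division of the problem (see Bickel and Robinson 1982).

*Step 1: reduction to power sums.* Let $\xi(x)=(x,x^{\otimes2},\dots,x^{\otimes17})$, regarded as a vector of symmetric tensors, and let $M=\sum\xi(Y_i/\sqrt n)$. Write a point of this space as $m=(z,r)$ with $z=m_1$. Put $r_0=(I,0,\dots,0)$, $R=1+\sqrt{c+2}$ and
$$\ell_m(h)=\sum_{k=1}^{17}\frac{(-1)^{k-1}}k\,m_k\cdot h^{\otimes k},\qquad\Lambda(m)=2\max_{|h|\le R+1}\ell_m(h).$$
At $r=r_0$ we have $\ell_m(h)=h'z-|h|^2/2$. So there is a small ball $U$ about $r_0$ such that, for $r\in U$:

- if $|z|<R$, the maximizer $\hat h$ is interior and nondegenerate, $\Lambda$ is smooth, and $\nabla_z\Lambda=2\hat h$;
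- if $|z|\ge R-1$, then $\Lambda>c+3/2$.

Let $U'$ be the concentric ball of half the radius. By Markov's inequality, $\max|Y_i|\le n^{3/8}$ except with probability $O(n^{-2})$. Also $E|M_2-I|^4=O(n^{-2})$. Hence, except with probability $O(n^{-2})$, we have $M\in\mathbb R^q\times U'$ and
$$\sup_{|h|\le R+1}|L_n(h)-\ell_M(h)|\le C\sum|Y_i/\sqrt n|^{18}\le Cn^{-2}\operatorname{tr}M_2=O(n^{-2}).$$

By (1), $\Lambda_n\ge2L_n(h)$ for all $h$. Equality holds at a stationary point $h$, since the weights $w_i=(1+n^{-1/2}h'Y_i)^{-1}$ are then feasible. On the above event there is such a point in $|h|<R+1$ when $|M_1|<R-1$. Therefore, on that event,
$$\min(\Lambda_n,c+1)=\min(\Lambda(M),c+1)+O(n^{-2}).$$

Take a smooth cutoff $\zeta$, supported in $\{|z|<R\}\times U$ and equal to $1$ on $\{|z|\le R-1\}\times U'$. For smooth $f$ vanishing on $[c+1,\infty)$, put $F_f=\zeta\cdot f(\Lambda)$. By bracketing the indicator, it suffices to prove
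$$EF_f(M)=\Gamma(c)+O(n^{-2})\quad\text{for } f(x)=f_*(n^2(x-x_n)),\quad x_n=c(1+b/n)+O(n^{-2}).\tag{4}$$
Here $f_*$ is a fixed smooth function decreasing from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$.

*Step 2: smooth test functions.* Let $\varphi(\tau)=Ee^{i\tau\cdot\xi(Y/\sqrt n)}$. Let the polynomial $a_j(\sigma)$ be the expectation of the coefficient of $\epsilon^j$ in $e^{\sigma\cdot\xi(\epsilon Y)}$. Taylor's formula gives
$$\varphi(\tau)=1+\sum_{j=2}^6n^{-j/2}a_j(i\tau)+O(n^{-7/2}(1+|\tau|)^7).$$
Taking logarithms and exponentiating, we obtain
$$\varphi(\tau)^n=e^{a_2(i\tau)}\sum_{j=0}^4n^{-j/2}D_j(i\tau)+O(n^{-5/2}(1+|\tau|)^{15})$$
for $1+|\tau|\le n^{1/6}$. Here $D_j$ is a polynomial of degree at most $3j$, $D_0=1$ and $D_2=a_4-a_2^2/2+a_3^2/2$. For larger $\tau$ the formula is trivially true, since the error term dominates all the others.

Now $e^{a_2(i\tau)}$ is the characteristic function of $(Z,r_0)$, with $Z$ standard normal. Fourier inversion gives, for some fixed $N$,
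$$\mathcal E(f):=EF_f(M)-\sum_{j=0}^4n^{-j/2}\mu_j(f)=O(n^{-5/2}\|f\|_{C^N}),\qquad\mu_j(f)=E[D_j(\partial)(f\circ\Lambda)](Z,r_0).\tag{5}$$

Define $\Lambda$ near $(z,r_0)$, for every $z$, by the local maximum near $h=z$. Implicit differentiation shows that its derivatives at $(z,r_0)$ are polynomials in $z$. So $\mu_j(f)$ is a finite sum of terms $E[f^{(k)}(|Z|^2)p_{jk}(Z)]$ with polynomial $p_{jk}$. Thus $\mu_j$ is a tempered distribution on $[0,\infty)$, with a smooth density on $(0,\infty)$.

The reflection $m_k\mapsto(-1)^km_k$ preserves $\Lambda$ and the law of $(Z,r_0)$, and it multiplies $D_j$ by $(-1)^j$. Hence $\mu_1=\mu_3=0$.

*Step 3: the term of order $1/n$.* We claim that
$$\mu_2(f)=bE[|Z|^2f'(|Z|^2)].\tag{6}$$
By uniqueness of Laplace transforms, it suffices to take $f(x)=e^{sx/2}$ with $s<0$. Put $F=e^{s\Lambda/2}$ and $v=1/(1-s)$.

For vectors $y,\tilde y$, write $u=y'z$, $\rho=|y|^2$ and $\kappa=y'\tilde y$, and let $d_k$ be differentiation along $y^{\otimes k}$. A tilde indicates that $\tilde y$ replaces $y$. Averaging over independent copies $y,\tilde y$ of $Y$,
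$$a_3(\partial)=E\Big(\frac{d_1^3}6+d_1d_2+d_3\Big),\qquad a_4(\partial)=E\Big(\frac{d_1^4}{24}+\frac{d_1^2d_2}2+\frac{d_2^2}2+d_1d_3+d_4\Big).$$
Adding a small function $\eta$ to $h'z-|h|^2/2$ changes its maximum by $\eta(z)+|\nabla\eta(z)|^2/2$, to second order. So with $\eta_k=(-1)^{k-1}u^k/k$, we have at $r_0$, for $k,l\ge2$,
$$d_kF=s\eta_kF,\qquad d_k\tilde d_lF=\{s^2\eta_k\tilde\eta_l+s\kappa(-u)^{k-1}(-\tilde u)^{l-1}\}F .$$

Gaussian integration by parts replaces $d_1^j$ by the Hermite polynomial $H_j$, where
$$H_0=1,\quad H_1=u,\quad H_2=u^2-\rho,\quad H_3=u^3-3\rho u,\quad H_4=u^4-6\rho u^2+3\rho^2 .$$
It replaces $d_1^j\tilde d_1^l$ by $\sum_k(-\kappa)^kH_j^{(k)}\tilde H_l^{(k)}/k!$. The remaining factor $F=e^{s|z|^2/2}$ turns the law of $Z$ into $v^{q/2}$ times $N(0,vI)$. Means below are taken under $N(0,vI)$.

- The operator $a_2^2$ contributes zero. It gives the second derivative at $t=1$ of $EF(\sqrt tZ,tI,0,\dots,0)$, which does not depend on $t$.
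- The operator $a_4$ gives
$$\frac{(1-s)(1-3s)}{24}u^4-\frac{1-3s}4\rho u^2+\frac{\rho^2}8,$$
whose mean is $sv\rho^2/4$.
- The operator $a_3^2$ gives
$$p\tilde p-\kappa p_1\tilde p_1+\tfrac12\kappa^2u\tilde u-\tfrac16\kappa^3-s\kappa^2u\tilde u,$$
where
$$p=\frac{H_3}6+s\eta_2H_1+s\eta_3=\frac{u^3-3v\rho u}{6v},\qquad p_1=\frac{H_2}2+s\eta_2=\frac{u^2-v\rho}{2v}.$$
Its mean is $\kappa^3(v/6-1/2+v/2-1/6-sv)=-sv\kappa^3/3$.

Thus $\mu_2(f)=v^{q/2}sv(E\rho^2/4-E\kappa^3/6)=v^{q/2}svqb/2$. This equals the right side of (6).

*Step 4: removing the smoothing.* Let $f$ be as in (4). Take a smooth $\omega$, compactly supported in $(0,c+1)$ and equal to $1$ near $c$. For large $n$, $(1-\omega)f$ does not depend on $n$, so (5) applies to it.

Cutting $f$ off outside the support of $\omega$ and taking its Fourier transform gives
$$\mathcal E(\omega f)=\int g(t)\,\mathcal E(\omega e^{it\cdot})\,dt,\qquad|g(t)|\le C\min(1,n^2/t^2).$$
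Put $\delta=1/(2N+2)$. The range $|t|\le n^\delta$ contributes $O(n^{-2})$ by (5). So does the range $|t|\ge n^4$, because $\mathcal E(\omega e^{it\cdot})$ is bounded.

In the remaining range we show that $\mathcal E(\omega e^{it\cdot})$ is smaller than any power of $n$. This is true of the terms $\mu_j$, whose densities are smooth on the support of $\omega$. For the other term, let $J=\zeta\,\omega(\Lambda)e^{it\Lambda}$ and write $EJ(M)=\int\hat J(\tau)\varphi(\tau)^nd\tau$. There are three regions; in the first two, $A$ is arbitrary.

- If $|\tau|>n^5$, then $|\hat J(\tau)|\le C_A(|t|/|\tau|)^A\le C_A|\tau|^{-A/5}$.
- If $|\tau|\le n^5$ and $|\tau_1|\le n^{\delta/2}$, integrate by parts in $z$. On the support of $J$ we have $\Lambda>0$, hence $\nabla_z\Lambda=2\hat h\ne0$. Also $\tau_1/t\to0$. So $|\hat J(\tau)|\le C_A|t|^{-A}$.
- If $|\tau|\le n^5$ and $|\tau_1|>n^{\delta/2}$, use (3). Together with the general inequality $1-|\varphi(2\tau)|^2\le4(1-|\varphi(\tau)|^2)$, it gives $|Ee^{i\pi(Y)}|\le e^{-\gamma\min(\|\pi\|^2,1)}$ for some $\gamma>0$. So $|\varphi(\tau)|^n\le e^{-\gamma n^\delta}$.

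The last two regions have polynomial volume, so $\mathcal E(f)=O(n^{-2})$. Finally $\mu_4(f)=O(1)$, and (6) gives
$$EF_f(M)=\Gamma(x_n)-\frac bn\,x_n\Gamma'(x_n)+O(n^{-2})=\Gamma(c)+O(n^{-2}).$$
This is (4). □

### 5.2. Proof of Proposition 4.1

*Step 1: the law.* For small $\beta>0$, put $\Delta=\beta^{9/4}$ and
$$S_\beta=\{x\in[0,1]:\operatorname{dist}(\log(1+\beta x),\Delta\mathbb Z)\le\beta^2\Delta\}.$$
Fix a smooth probability density supported in $[-1,1]$, rescale it to $[-\beta^2,\beta^2]$, and extend it to a function $v$ of period one. The Fourier coefficients of $v$ satisfy $v_0=1$ and $|v_m|\le C\min(1,(\beta^2|m|)^{-1})$.

For smooth $f\ge0$ supported in $[0,1]$, the function $f^\beta(x)=f(x)\,v(\log(1+\beta x)/\Delta)$ is smooth and supported in $S_\beta$. We claim that
$$\sup_t\Big|\int e^{itx}(f^\beta-f)\,dx\Big|\le C_f\beta^{1/8}.\tag{7}$$

The integral equals $\sum_{m\ne0}v_mI_m$, where $I_m=\int fe^{i\phi_m}$ and
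$$\phi_m'(x)=2\pi\beta^{-5/4}\Big(\frac m{1+\beta x}-m_0\Big),\qquad m_0=-\frac{t\beta^{5/4}}{2\pi}.$$
Van der Corput's lemma (Stein 1993, Section VIII.1.2) states that $|\int fe^{i\phi}|\le C_f(\inf|\phi^{(k)}|)^{-1/k}$ for $k=2$, and for $k=1$ if $\phi'$ is monotone.

If $|m-m_0|\ge1+2\beta|m|$, the case $k=1$ gives $|I_m|\le C_f\beta^{5/4}/|m-m_0|$. Since $\sum|v_m|^2\le C\beta^{-2}$, Cauchy–Schwarz bounds the sum of these terms by $C_f\beta^{1/4}$.

With $N=1+|m_0|$, there are $O(1+\beta N)$ other nonzero $m$, all of order $N$ in absolute value. For each of them the case $k=2$ gives $|I_m|\le C_f\beta^{1/8}N^{-1/2}$, while $|v_m|\le C\min(1,\beta^{-1}N^{-1/2})$. These terms contribute at most $C_f\beta^{1/8}$, which proves (7).

Start with a smooth probability density $f_0$ supported in $[0,1]$. Put $f_k=f_{k-1}^{\beta_k}$, with $\beta_k\to0$ so fast that the left side of (7) is at most $4^{-k}$ at stage $k$. The Fourier transforms converge uniformly to a continuous function that vanishes at infinity and is at least $2/3$ at zero. By Lévy's continuity theorem, the measures $f_k\,dx$ converge weakly. Let $P$ be the normalized limit. It is supported in every $S_{\beta_k}$.

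*Step 2: a consequence of correctability.* Suppose that the error is $O(n^{-2})$ for every $c>0$. Then $m_n\to1$, by Theorem 2.1(i). By Baire's theorem, a single constant in the $O(n^{-2})$ works on a dense subset of some open interval. By right-continuity, it works on the whole interval. So there is a $c>0$ such that, for large $n$ and all intervals $\mathcal I$ in a fixed neighbourhood of $c$,
$$\Pr(\Lambda_n\in\mathcal I)\le C(|\mathcal I|+n^{-2}).\tag{8}$$

*Step 3: concentration near a lattice.* Let $\sigma^2$ be the variance of $P$ and, in this step, let $Y_i=X_i-\theta$. Take
$$\beta=\beta_k,\qquad n=\lceil c/(\beta\sigma)^2\rceil,\qquad\lambda=\beta/(1+\beta\theta),$$
and let $k\to\infty$. Put $L(s)=\sum\log(1+sY_i)$, $V_i=Y_i/(1+\lambda Y_i)$ and $S=L'(\lambda)=\sum V_i$. We first show that, for some $\gamma>0$,
$$\Pr(|S|\le\beta^{1/2})\ge\gamma\beta^{3/2}.\tag{9}$$

Choose a Schwartz function $j\le1_{[-1,1]}$ with positive integral and compactly supported Fourier transform. A multiple of $(1-x^2)$ times a concentrated, nonnegative, band-limited Schwartz function will do. With $j(x)=\int\hat j(t)e^{itx}dt$,
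$$\sqrt{n/\beta}\;Ej(S/\sqrt\beta)=\int\hat j\big(t\sqrt{\beta/n}\big)\,Ee^{itS/\sqrt n}\,dt .$$
At frequencies $O(\beta^{-1/2})$, the characteristic functions of $V_1$ and $Y_1$ differ by $o(1)$. The former is therefore bounded away from $1$ in modulus outside any neighbourhood of zero. Near zero it has a uniform Gaussian bound, because $V_1$ is bounded and its variance tends to $\sigma^2$. Since $S/\sqrt n\to N(-\sigma\sqrt c,\sigma^2)$, dominated convergence gives the integral a positive limit. This proves (9).

By Hoeffding's inequality, the following three statements hold except with probability smaller than any power of $n$.

- $\sum Y_i^2\ge n\sigma^2/2$, so that $L''\le-n\sigma^2/8$ on $(-1,1)$.
- $L(\lambda)-\lambda S$ is within $O(\beta\log n)$ of its mean, which tends to $c/2$. Its summands are $O(\beta^2)$.
- $L(\lambda)$ is within $O(\beta\Delta\log n)=o(\beta^3)$ of a deterministic translate of $\Delta\mathbb Z$. Indeed, $1+\lambda Y_i=(1+\beta X_i)/(1+\beta\theta)$ and $X_i\in S_\beta$.

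If also $|S|\le\beta^{1/2}$, then $L$ has a stationary point in $(-1,1)$, and as in Section 5.1,
$$\Lambda_n=2\max L=2L(\lambda)+O(S^2/n)=2L(\lambda)+O(\beta^3).$$
So, with probability at least $\gamma\beta^{3/2}/2$, $\Lambda_n$ lies in a deterministic union of $O(\beta^{-5/4}\log n)$ intervals near $c$, each of length $O(\beta^3)$. By (8), this union has probability $O(\beta^{7/4}\log n)=o(\beta^{3/2})$, a contradiction. □
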